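# A Short Proof That Exponential Families Can Be Learned from Truncated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are *truncated* when an observation is recorded only if it lands in some set $S$. Lee, Wibisono and Zampetakis [10] proved that the $k$ parameters of a log-concave exponential family can be estimated to error $\epsilon$ in polynomial time, from $\widetilde O(k/\epsilon^2)$ truncated samples and membership queries to $S$. Their proof confines stochastic gradient descent to a region of parameters that all give $S$ substantial mass. Most of the work goes into finding that region.

We give a proof that needs no such region. We stop rejection sampling after $M$ failures and use an untruncated draw instead. The resulting objective is strongly convex on the whole parameter set, whatever $S$ is. Its curvature bound decays polynomially in $M$ while its bias decays exponentially, so a logarithmic $M$ suffices. The only outside result we use is the Carbery–Wright inequality, which the original proof also uses.

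## 1 Introduction

Recovering a distribution from the part of it that is visible inside a set $S$ is an old statistical problem [3]. Daskalakis, Gouleakis, Tzamos and Zampetakis [4] solved it efficiently for high-dimensional Gaussians, given only a membership oracle for $S$. Lee, Wibisono and Zampetakis [10] extended their result to log-concave exponential families.

Both papers run stochastic gradient descent (SGD) on the truncated negative log-likelihood and obtain gradients by rejection sampling. If an iterate gives $S$ little mass, the objective may be almost flat and the sampler is slow. Both papers therefore compute a warm start, build a projection set around it, and prove that $S$ has substantial mass throughout that set.

This note shows that *one change to the sampler makes that construction unnecessary*.

### 1.1 Our Results

We consider densities $p_\theta(x)\propto h(x)\exp(\theta^\top T(x))$ on $\mathbb R^m$ with $\theta\in\Theta\subseteq\mathbb R^k$, and write $p_\theta^S$ for $p_\theta$ conditioned on $S$. The assumptions are those of [10]: the covariance of $T$ is bounded above and below, the densities are log-concave, and $T$ is a polynomial of bounded degree.

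**Informal Theorem 1.1** (Theorem 3.1 of [10], restated as Theorem 3.1 below). *If $S$ has constant mass $\alpha$ under $p_{\theta^*}$, then $\widetilde O(k/\epsilon^2)$ samples from $p^S_{\theta^*}$ and membership queries suffice to estimate $\theta^*$ within $\epsilon$, in polynomial time and with probability 99%.*

Our contribution is the proof. It also has the following consequences.

▷ The sample and query bounds hold on every run, rather than in expectation.

▷ The parameter $\theta^*$ may lie on the boundary of $\Theta$. Claim 1 of [10] requires a ball around it inside $\Theta$.

▷ The dependence on $1/\alpha$ is polynomial. It is super-polynomial in [10], and was first made polynomial in [8].

**Technical Contributions.** Draw from $p_\theta$ at most $M$ times and return the first draw that lies in $S$. If there is none, return a fresh draw from $p_\theta$. Let $w$ be the probability of this fallback. Our main observation is that SGD with this sampler minimizes a function whose Hessian is
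$$(1-w)\,\mathrm{Cov}_{p^S_\theta}[T]\;+\;w\,\mathrm{Cov}_{p_\theta}[T]\;+\;\text{a positive semidefinite matrix}.$$
The first term supplies curvature when $S$ has large mass, and the second supplies it when $S$ has small mass. We never need to know which case an iterate is in.

As a result, the following steps of [10] have no counterpart in our proof of the theorem:

- the comparison of masses between parameters (Lemma 3.4);
- the construction of the projection set (Corollary 3.5);
- the sub-exponential tail bounds behind the warm start (Claim 1, Lemma 3.7, Corollary 3.8);
- the second SGD analysis for approximate samplers (Appendix D.2).

What remains is one derivative, one use of anti-concentration, second-moment bounds, and the usual SGD recursion.

### 1.2 Related Work

The closest works are [4, 10]. We keep their update rule and their use of the Carbery–Wright inequality [2] to bound a truncated covariance from below. That argument is due to [4], and we give it in full. The SGD recursion is standard [6].

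Karatapanis, Kontonis and Tzamos [8] obtain time and query bounds polynomial in $1/\alpha$, and relax some assumptions of [10]. Lee, Mehrotra and Zampetakis [9] treat unknown $S$, again using a warm start and a restricted domain. Recent algorithms [11, 13] handle Gaussians truncated to unknown sets with special structure, whereas here $S$ is any measurable set.

Capped rejection sampling with a fallback to the proposal is not new: Bauer and Mnih [1] use it in generative modeling. In reinforcement learning, Davis and Recht [5] and Tajwar et al. [12] identify the objectives that a finite sampling budget optimizes. The partial sum of the logarithm in Section 3.1 is the objective of [12]. To our knowledge, the global strong convexity in Lemma 3.2 and its use in truncated statistics are new.

## 2 Preliminaries

**Notation.** Norms are Euclidean, $B(c,r)$ is a closed ball, and $\Pi_\Theta$ is the projection onto $\Theta$. As in [10], the quantities $\alpha,\lambda,L,d$ of Section 3 are known constants. The notation $\widetilde O(k/\epsilon^2)$ means $O(1+k/\epsilon^2)$ up to factors polylogarithmic in $k$ and $1/\epsilon$.

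**Exponential Families.** Let $p_\theta(x)=h(x)\exp(\theta^\top T(x)-A(\theta))$, where $A$ is the log-partition function. The parameter ranges over a closed convex set $\Theta$ on which $A$ is finite. We write $\mu_\theta$ and $\Sigma_\theta$ for the mean and covariance of $T$ under $p_\theta$, and assume that they are finite.

**Truncated Distributions.** Let $a_\theta=p_\theta(S)$ and $p_\theta^S=p_\theta\mathbb 1_S/a_\theta$. All the $p_\theta$ have the same null sets, so $a_\theta$ is positive everywhere if it is positive somewhere. We write $\mu^S_\theta$ and $\Sigma^S_\theta$ for the mean and covariance of $T$ under $p^S_\theta$. Differentiating under the integral sign gives
$$\nabla A=\mu_\theta,\qquad \nabla\mu_\theta=\Sigma_\theta,\qquad \nabla\mu^S_\theta=\Sigma^S_\theta,\qquad \nabla a_\theta=a_\theta(\mu^S_\theta-\mu_\theta).\tag{1}$$
We use (1) only along segments in $\Theta$. On a segment, $e^{\theta^\top T}$ is at most the sum of its values at the two endpoints, so dominated convergence justifies the differentiation.

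**Anti-Concentration.** We use Theorem 8 of [2], with $q=2d$.

**Theorem 2.1** (Carbery–Wright). *There is an absolute constant $C\ge1$ with the following property. If $\rho$ is a log-concave probability density on $\mathbb R^m$ and $f$ is a polynomial of degree at most $d$ with $\mathbb E_\rho f^2>0$, then for all $\tau>0$,*
$$\rho\left(f^2\le\tau^{2d}\,\mathbb E_\rho f^2\right)\le Cd\tau .$$

**Oracles.** We use the same polynomial-time operations as [10]; see also [9, Section 3.1]. We can test membership in $S$, sample from $p_\theta$, project onto $\Theta$, and compute an ordinary (untruncated) maximum likelihood estimate over $\Theta$. Approximate sampling is enough (Section 3.4), and the last operation can be avoided (Appendix A.1).

## 3 Projected Stochastic Gradient Descent with a Capped Sampler

**Problem Setup.** We receive independent samples from $p^S_{\theta^*}$, where $\theta^*\in\Theta$ is unknown and $S$ is a measurable set with $a_{\theta^*}\ge\alpha>0$.

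**Assumption A1** (Bounded Covariance). There are $\lambda,L>0$ with $\lambda I\preceq\Sigma_\theta\preceq LI$ for all $\theta\in\Theta$.

**Assumption A2** (Log-Concavity). For each $\theta\in\Theta$, the density $p_\theta$ is log-concave.

**Assumption A3** (Polynomial Statistics). Each coordinate of $T$ is a polynomial of degree at most $d$.

**Main Result.**

**Theorem 3.1** (Main). *Assume A1–A3. For every $\epsilon>0$, Algorithm 1*

- *uses $\widetilde O(k/\epsilon^2)$ truncated samples and membership queries,*
- *takes $\mathrm{poly}(m,k,1/\epsilon)$ time,*
- *returns $\widehat\theta$ with $\|\widehat\theta-\theta^*\|<\epsilon$ with probability at least 99%.*

Section 3.1 proves that the capped objective is strongly convex on all of $\Theta$. Section 3.2 bounds the bias and second moment of a step. Section 3.3 picks a starting point, and Section 3.4 finishes the proof.

### 3.1 Strong Convexity of the Capped Objective

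Fix an integer $M\ge1/\alpha$. The *capped sampler* at $\theta$ makes up to $M$ independent draws from $p_\theta$ and returns the first one in $S$. If all of them miss, it returns a new draw from $p_\theta$ without testing it. Its output has density
$$q_\theta=(1-w_\theta)\,p^S_\theta+w_\theta\,p_\theta,\qquad w_\theta=(1-a_\theta)^M\ge 1-Ma_\theta .$$
Our stochastic gradient is $v=T(z)-T(x)$, where $z\sim q_\theta$ and $x\sim p^S_{\theta^*}$. Its mean is
$$g(\theta)=(1-w_\theta)\,\mu^S_\theta+w_\theta\,\mu_\theta-\mu^S_{\theta^*}.\tag{2}$$

**Remark.** By (1), $g$ is the gradient of
$$A(\theta)-\theta^\top\mu^S_{\theta^*}-\sum_{j=1}^M\frac{(1-a_\theta)^j}{j}.$$
Up to a constant, this is the truncated negative log-likelihood with $\log a_\theta$ replaced by the first $M$ terms of its series. The proof uses only (2).

**Lemma 3.2** (Global Strong Convexity). *Let $\sigma=\frac\lambda2(4CdM)^{-2d}$. For all $\theta,\theta'\in\Theta$,*
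$$\langle g(\theta)-g(\theta'),\,\theta-\theta'\rangle\ge\sigma\|\theta-\theta'\|^2 .$$

*Proof.* It suffices to show that $\nabla g\succeq\sigma I$ at every point of $\Theta$, and then integrate along the segment. We drop the subscript $\theta$. By (1), $\nabla w=Ma(1-a)^{M-1}(\mu-\mu^S)$. Hence
$$\nabla g=(1-w)\Sigma^S+w\Sigma+Ma(1-a)^{M-1}(\mu-\mu^S)(\mu-\mu^S)^\top\;\succeq\;(1-w)\Sigma^S+w\Sigma .$$

If $a<1/(2M)$, then $w\ge1/2$, and so $\nabla g\succeq\frac\lambda2 I\succeq\sigma I$.

Suppose that $a\ge1/(2M)$. Since $\Sigma\succeq\sigma I$, it is enough to show that $\Sigma^S\succeq\sigma I$. For a unit vector $u$, the polynomial $f=u^\top(T-\mu^S)$ has $\mathbb E_pf^2\ge u^\top\Sigma u\ge\lambda$. Theorem 2.1 with $\tau=1/(4CdM)$ gives
$$p(f^2\le2\sigma)\le\frac1{4M}\le\frac a2 .$$
Thus $f^2>2\sigma$ with probability at least $1/2$ under $p^S$, and $u^\top\Sigma^Su=\mathbb E_{p^S}f^2\ge\sigma$. ∎

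### 3.2 Bias and Second Moment of a Step

Suppose a probability density $\rho$ satisfies $\rho\le Kp_\theta$. By A1, $\mathbb E_\rho\langle u,T-\mu_\theta\rangle^2\le KL$ for every unit vector $u$. Applying Jensen's inequality, or summing over an orthonormal basis, gives respectively
$$\|\mathbb E_\rho T-\mu_\theta\|^2\le KL,\qquad \mathbb E_\rho\|T-\mu_\theta\|^2\le KkL.\tag{3}$$

**Lemma 3.3** (Bias and Second Moment). *We have $\|g(\theta^*)\|^2\le e^{-2\alpha M}L/\alpha$. At every $\theta\in\Theta$,*
$$\mathbb E\|v\|^2\le9MkL+3L^2\|\theta-\theta^*\|^2 .$$

*Proof.* By (2), $g(\theta^*)=w_{\theta^*}(\mu_{\theta^*}-\mu^S_{\theta^*})$. Since $w_{\theta^*}\le e^{-\alpha M}$ and $p^S_{\theta^*}\le p_{\theta^*}/\alpha$, the first claim follows from (3).

For the second claim, $1-w_\theta\le Ma_\theta$ gives $q_\theta\le(M+1)p_\theta\le2Mp_\theta$. Write
$$v=(T(z)-\mu_\theta)+(\mu_\theta-\mu_{\theta^*})+(\mu_{\theta^*}-T(x)).$$
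By (3), the first and last terms have mean square at most $2MkL$ and $kL/\alpha\le MkL$. By (1) and A1, the middle term has norm at most $L\|\theta-\theta^*\|$. The squared norm of a sum of three vectors is at most three times the sum of their squared norms. ∎

### 3.3 Starting Point

The initial error enters only through a logarithm, so a crude bound is enough. Let $\overline T$ be the average of $T$ over $k$ truncated samples; any positive number of samples would do. As in [10], take $\theta_0$ to be the ordinary maximum likelihood estimate, which minimizes $A(\theta)-\theta^\top\overline T$ over $\Theta$. Using A1 and then first-order optimality,
$$\lambda\|\theta_0-\theta^*\|^2\le\langle\mu_{\theta_0}-\mu_{\theta^*},\theta_0-\theta^*\rangle\le\langle\overline T-\mu_{\theta^*},\theta_0-\theta^*\rangle .$$
So $\|\theta_0-\theta^*\|\le\|\overline T-\mu_{\theta^*}\|/\lambda$. By convexity of the squared norm and (3),
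$$\mathbb E\|\theta_0-\theta^*\|^2\le D^2:=\frac{kL}{\alpha\lambda^2}.\tag{4}$$

### 3.4 Analysis of the Algorithm

> **Algorithm 1** (SGD with a Capped Sampler)
>
> Start from $\theta_0$. For $t=0,\dots,N-1$:
>
> 1. Take a new truncated sample $x_t$.
> 2. Draw $z_t\sim q_{\theta_t}$ with the capped sampler.
> 3. Set $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta\,(T(z_t)-T(x_t))\big)$.
>
> Return $\widehat\theta=\theta_N$.

*Proof of Theorem 3.1.* Let $\Delta_t=\theta_t-\theta^*$, $E_t=\mathbb E\|\Delta_t\|^2$, $v_t=T(z_t)-T(x_t)$ and $b=\|g(\theta^*)\|$. By Lemma 3.2,
$$2\langle g(\theta_t),\Delta_t\rangle\ge2\sigma\|\Delta_t\|^2-2b\|\Delta_t\|\ge\sigma\|\Delta_t\|^2-b^2/\sigma .$$
Projection onto $\Theta$ does not increase the distance to $\theta^*$, and $\mathbb E[v_t\mid\theta_t]=g(\theta_t)$. So for $0<\eta\le\sigma/(6L^2)$, Lemma 3.3 gives
$$E_{t+1}\le E_t-2\eta\,\mathbb E\langle g(\theta_t),\Delta_t\rangle+\eta^2\,\mathbb E\|v_t\|^2\le\Big(1-\frac{\eta\sigma}2\Big)E_t+\frac{\eta b^2}\sigma+9\eta^2MkL .$$
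Here $\eta\sigma<1$, because $\sigma\le L$. We sum the geometric series and insert (4) and the bound on $b$:
$$E_N\le e^{-\eta\sigma N/2}D^2+\frac{2Le^{-2\alpha M}}{\alpha\sigma^2}+\frac{18\eta MkL}{\sigma}.\tag{5}$$

Let $\gamma=\epsilon^2/600$, and choose
$$M=\left\lceil\frac{4d}\alpha\log\frac{16Cd^2}\alpha+\frac1\alpha\log\Big(1+\frac{8L}{\alpha\lambda^2\gamma}\Big)\right\rceil,$$
$$\eta=\min\Big\{\frac\sigma{6L^2},\frac{\gamma\sigma}{18MkL}\Big\},\qquad N=\left\lceil\frac2{\eta\sigma}\log\Big(1+\frac{D^2}\gamma\Big)\right\rceil .$$
Then $M\ge1/\alpha$, and the first and last terms of (5) are at most $\gamma$. For the middle term, apply $y^{4d}\le(4d)^{4d}e^y$ with $y=\alpha M$:
$$\frac{2Le^{-2\alpha M}}{\alpha\sigma^2}=\frac{8L}{\alpha\lambda^2}(4CdM)^{4d}e^{-2\alpha M}\le\frac{8L}{\alpha\lambda^2}\Big(\frac{16Cd^2}\alpha\Big)^{4d}e^{-\alpha M}\le\gamma .$$
Hence $E_N\le\epsilon^2/200$. By Markov's inequality, $\|\widehat\theta-\theta^*\|<\epsilon$ with probability at least $199/200$.

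Finally, with an absolute implied constant,
$$N=O\left((4CdM)^{4d}\Big(\frac{L^2}{\lambda^2}+\frac{MkL}{\lambda^2\epsilon^2}\Big)\log\Big(2+\frac{kL}{\alpha\lambda^2\epsilon^2}\Big)\right).\tag{6}$$
The algorithm uses $N+k$ samples and at most $NM$ membership queries. Since $M=O(\log(2+1/\epsilon))$, both counts are $\widetilde O(k/\epsilon^2)$. Each step makes at most $M+1$ draws, two evaluations of $T$ and one projection, so the time is polynomial. ∎

**Remark** (Approximate Sampling). There are at most $Q=N(M+1)$ draws from the family. Suppose each is accurate only to total variation distance $1/(200Q)$. Couple the draws one at a time with exact ones. The two runs agree except with probability at most $1/200$, so the success probability is still 99%. Any sampler that attains error $\zeta$ in time $\mathrm{poly}(m,k,1/\zeta)$ therefore suffices.

**Remark** (Dependence on $\alpha$ and $\epsilon$). For fixed $\lambda,L,d$, the bound (6) gives $\alpha^{-(4d+1)}k/\epsilon^2$ samples and $\alpha^{-(4d+2)}k/\epsilon^2$ queries, up to logarithmic factors. Our $\widetilde O$ hides $O(d)$ logarithms, whereas the iteration count in [10] has one. This does not affect the statement of the theorem, and Appendix A.2 removes all of them.

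## 4 Discussion

The proof uses a lower bound on the mass of $S$ only at the true parameter, where it is a hypothesis. Everywhere else, the cap bounds the cost of a step and the fallback supplies curvature.

Assumptions A2 and A3 enter the error analysis only through the one application of Theorem 2.1. The same argument therefore applies to any family satisfying A1 in which $p_\theta(|u^\top T-c|\le s)\le C's^{c'}$, for constants $C',c'>0$ and all $\theta\in\Theta$, unit vectors $u$, reals $c$ and $s>0$. We have not tried to optimize the power of $1/\alpha$.

## A Two Refinements

Neither refinement is needed for Theorem 3.1.

### A.1 Starting without a Maximum Likelihood Estimate

Suppose we know only a point of $\Theta$ within distance $R$ of $\theta^*$. Take one truncated sample $x$ and put $b=\|T(x)-\mu_{\theta^*}\|$. Run $n$ updates from the known point, with $x_t=x$, $z_t\sim p_{\theta_t}$ and $\eta=\lambda/(6L^2)$.

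Given $x$, the mean step is $\mu_\theta-T(x)$. By A1, it satisfies the inequality of Lemma 3.2 with $\lambda$ in place of $\sigma$, and its norm at $\theta^*$ is $b$. The second moment of a step is at most $3kL+3b^2+3L^2\|\theta-\theta^*\|^2$. The recursion of Section 3.4 therefore gives
$$\mathbb E\big[\|\theta_n-\theta^*\|^2\mid x\big]\le e^{-n\lambda^2/(12L^2)}R^2+\frac{2b^2}{\lambda^2}+\frac{kL+b^2}{L^2}.$$
By (3), $\mathbb Eb^2\le kL/\alpha$. After $n=O(\log(2+R))$ steps, the mean squared error is at most $1+4kL/(\alpha\lambda^2)$, which can serve as $D^2$. This uses one sample and no membership queries.

### A.2 Removing the Logarithms

**Proposition A.1.** *Suppose we can also project onto the intersection of $\Theta$ with a ball, as the algorithm of [10] does. For $\epsilon\le1$, Theorem 3.1 then holds for a modified algorithm with $O(k/\epsilon^2)$ samples and queries.*

*Proof.* We use restarts, as in [7]. Given a bound $D^2$ on the current mean squared error, a *phase* runs Algorithm 1 from the current point with $\gamma=D^2/6$. By (5), it halves the bound. The logarithm in its value of $N$ equals $\log7$.

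Let $r=\alpha/(4\sqrt L)$, and run phases until $D^2\le r^2/1000$. In these phases $\gamma$ is bounded below by a constant, so $M=O(1)$ and a phase takes $O(1+k/\gamma)$ steps. There are $O(\log 2k)$ phases, and $\gamma$ halves each time. They use $O(k)$ samples and queries in total. With probability at least $0.999$, their output $\theta'$ is within $r$ of $\theta^*$. Condition on such a $\theta'$.

By (1) and (3), $\|\nabla a_\theta\|\le a_\theta\sqrt{L/a_\theta}\le\sqrt L$. So $a_\theta\ge\alpha-2r\sqrt L=\alpha/2$ on the set $\Theta'=\Theta\cap B(\theta',r)$, which contains $\theta^*$.

Continue from $\theta'$ with $D=r$, projecting onto $\Theta'$ and using rejection sampling with no cap. Now $q_\theta=p^S_\theta$, $\nabla g=\Sigma^S_\theta$ and $g(\theta^*)=0$. With $M=\lceil1/\alpha\rceil$, we have $a_\theta\ge1/(2M)$ and $q_\theta\le2Mp_\theta$ on $\Theta'$. The second case of Lemma 3.2 and the second claim of Lemma 3.3 thus apply unchanged. So (5) holds with this constant $M$ and without its middle term.

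Run phases with this $M$ until $D^2\le\epsilon^2/1000$. They take $O(k/\epsilon^2)$ steps in total, each with at most $2/\alpha$ queries in expectation. Abort if the number of queries exceeds $1000$ times the resulting bound on its expectation. The procedure fails only if $\theta'$ is too far from $\theta^*$, the run aborts, or the final error is at least $\epsilon$. By Markov's inequality, each event contributes at most $0.001$ to the failure probability. ∎
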